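\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\re}{Re}

\title{Quantum Algorithms for Learning Hidden Linear Sketches\\ and Threshold Circuits on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the following generalisation of the problem of learning symmetric juntas. A function $f$ on $\{0,1\}^n$ has the form $f(x)=h(x_1w_1+\dots+x_nw_n)$, where $h$ is known and $w_1,\dots,w_n$ are unknown elements of a finite abelian group $G$. The task is to learn $f$ with error $\eps$ under the uniform distribution, querying it at Boolean points only.

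We prove that, for every $G$ and every $h$, this takes $\poly(\log|G|,\log(n/\eps))/\sqrt\eps$ quantum queries. We deduce that halfspaces with arbitrary real weights can be learnt with $\polylog(n/\eps)/\sqrt\eps$ queries, which is optimal up to the polylogarithmic factor. More generally, circuits of $s$ threshold and modular gates, of any depth and fan-in, can be learnt with $\poly(s,\log(n/\eps))/\sqrt\eps$ queries.

A randomised algorithm needs $\Omega(n)$ queries already for one gate and constant error.
\end{abstract}

\section{Introduction}
A classical membership query returns one bit. Hence, a concept class containing $2^{\Omega(n)}$ well-separated functions cannot be learnt classically with $o(n)$ queries. A quantum query to a function on $n$ variables can return about $n$ bits~\cite{sg}, so counting does not prevent an exponential speed-up. The Bernstein--Vazirani algorithm~\cite{bv} attains such a speed-up for parities. In this paper, we show that it is attained for every function that depends on its input through a few hidden linear forms.

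\paragraph{The problem and related work}
Belovs~\cite{belovs}, following Ambainis and Montanaro~\cite{am}, considered a known symmetric function applied to a hidden set of $k$ variables. He showed that identifying the set takes $\Theta(\sqrt k)$ quantum queries for OR, $\Theta(k^{1/4})$ for exact-half, and $O(k^{1/4})$ for majority. He asked about other functions, whether majority gives an exponential separation, and whether the ideas extend to other learning problems. Montanaro and Shao~\cite{ms} gave time-efficient algorithms of nearly the same query complexity.

Recently, Krivcenko, Nguyen and de Wolf~\cite{knw} proved that the complexity for majority is $\Theta(\log k)$. They also learn an arbitrary halfspace under the Gaussian distribution with $O(\log(n/\eps))$ queries, provided that it can be queried anywhere in $\bR^n$. Their algorithm for the Boolean cube requires all non-zero weights to be equal. We are not aware of an earlier polylogarithmic bound on the cube for general halfspaces, or for intersections of two of them.

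We study a problem that contains all these classes. Let $G$ be a finite abelian group. For $w\in G^n$ and $x\in\bZ^n$, write $wx=x_1w_1+\dots+x_nw_n$. We call $wx$ a \emph{linear sketch} of $x$. For a non-empty set $\cH$ of functions from $G$ to $\{0,1\}$, let $\cC(G,\cH)$ consist of the functions
\[
f\colon\{0,1\}^n\to\{0,1\},\qquad f(x)=h(wx),\qquad\text{where } w\in G^n \text{ and } h\in\cH .
\]
The learner knows $G$ and $\cH$. Parities correspond to $G=\bZ_2$, and symmetric juntas to $G=\bZ_{n+1}$ and $w\in\{0,1\}^n$. A function of the Hamming weights of $s$ hidden subsets corresponds to $G=\bZ_{n+1}^s$.

\paragraph{Our contribution}
Throughout, learning is under the uniform distribution, and the oracle is defined on $\{0,1\}^n$ only. The main result is proved in Sections~\ref{sec:characters}--\ref{sec:learning}.

\begin{thm}\label{thm:main}
The class $\cC(G,\cH)$ can be learnt with error $\eps$ using
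\[
\frac{\poly(L)+O(L\log|\cH|)}{\sqrt\eps}
\]
quantum membership queries, where $L=\log(n|G|/\eps)$.
\end{thm}

Nothing is assumed about $h$. It need not be monotone, balanced or noise stable. In Section~\ref{sec:circuits}, we extend the theorem to real weights, which do not fit into a small group.

\begin{thm}\label{thm:circuits}
Circuits on $n$ variables with $s$ gates, each of which is a threshold gate with arbitrary real weights or a modular gate, can be learnt with error $\eps$ using $\poly(s,\log(n/\eps))/\sqrt\eps$ quantum membership queries. In particular, halfspaces can be learnt using $\polylog(n/\eps)/\sqrt\eps$ queries.
\end{thm}

Thus, the quantum complexity is governed by the number of gates, although the circuit may have $sn$ wires. In Section~\ref{sec:further}, we observe that the factor $1/\sqrt\eps$ and a polynomial dependence on $\log|G|$ are necessary. We also recover the bounds for exact-half and majority, up to polylogarithmic factors, from Theorem~\ref{thm:main}. Our results concern query complexity only. The polynomial in Theorem~\ref{thm:main} has a large degree, which we have not tried to optimise.

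\paragraph{Previous techniques}
If $G=\bZ_2^d$, the sketch is a homomorphism from the cube, and Fourier sampling reveals it~\cite{bv,as,aclpw}. Similar methods work for other groups if integer inputs may be queried~\cite{bl}. On the cube, however, the sketch is in general not a homomorphism. Also, a single variable may have almost no effect on $f$. For majority, every non-adaptive algorithm needs $\Omega(\sqrt k)$ queries~\cite{belovs}.

The adversary solutions of~\cite{belovs,knw} use the symmetry between the relevant variables, which general weights destroy. The real-domain algorithm of~\cite{knw}, like the convex optimisation algorithms in~\cite{aggw,cclw}, finds the boundary by binary search along a line and applies Jordan's gradient algorithm~\cite{jordan}. It relies on knowing the numerical position of each point of the line. Along a path in the cube, the positions are sums of the unknown weights.

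\paragraph{Our techniques}
We also use binary search, but we never interpret its result as a number. Split the variables into two halves. Put the first half into uniform superposition, and let the second half follow a path. Search for a step $z$ of the path at which $f$ changes, and measure the step. The first half collapses to a set of inputs whose sketches lie in some $S\subseteq G$. Since adding $wz$ changes the value of the function, $S$ is disjoint from $S+wz$.

We show that a sparse random subset of these qubits is close to a mixture of the product states
\[
\bigotimes_i\frac{\ket0+\chi(w_i)\ket1}{\sqrt2},
\]
where $\chi$ is a random character of $G$, and $\chi(wz)$ is far from $1$ with constant probability. We get one copy of the state, and we are not told $\chi$. However, $\chi$ has only $\log|G|$ bits and is shared by all the qubits. After polylogarithmically many experiments, we can try all possible characters and fit almost all the weights at once.

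The fitted weights suggest short relations, that is, small modifications of the input that should not affect $f$. We build the next paths out of these relations. If $f$ still changes, we get new characters that detect what the old ones missed. This can go on for at most $\log|G|$ rounds. When it stops, $f$ is almost constant on the classes of inputs connected by our paths, and the Sauer--Shelah lemma bounds the number of classes. Finally, we choose representatives of the classes in a few subcubes of small dimension, and learn $f$ there.

Several ingredients have precedents. The above qubits resemble those in the dihedral hidden subgroup problem, whose connection to subset sums appears in~\cite{regev,bcd}. Our decoding is modelled on that of Ettinger and H\o yer~\cite{eh}, with the difference that both the characters and the weights are unknown. The approximation by product states is in the spirit of information-theoretic de Finetti theorems~\cite{bh}. Binary search between two inputs is standard in junta testing~\cite{blais}. Sets with distinct subset sums come from additive combinatorics~\cite{tv}, and random costs from the isolation lemma~\cite{mvv}. The sampling property of random subcubes was used for local correction in~\cite{abpss}. Finding counterexamples by amplitude amplification is as in~\cite{ssg}.

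\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$. The restriction of $x$ to $F\subseteq[n]$ is $x_F$, and a vector indexed by a subset of $[n]$ is extended by zeroes when needed. The number of non-zero entries of $z$ is $|z|$. The \emph{density} $\mu(A)$ of a subset of a cube is its measure under the uniform distribution. The group of characters of $G$ is $\widehat G$. Logarithms are binary, but the entropy $H$ is measured in nats.

We use the Hoeffding and Azuma inequalities, and the following two facts. By the Sauer--Shelah lemma~\cite{sauer}, a subset of $\{0,1\}^n$ of VC dimension at most $d$ has at most $(n+1)^d$ elements. By hypercontractivity~\cite[Chapter 9]{odonnell}, if $x$ is uniform and $x'$ is obtained by flipping each bit independently with probability $(1-\vartheta)/2$, then
\begin{equation}\label{eqn:hyper}
\Pr[x\in A,\ x'\in A]\le\mu(A)^{2/(1+|\vartheta|)}\le\mu(A)^{2-2|\vartheta|}.
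\end{equation}

\paragraph{Formulation of the problem}
A quantum membership query is the map $\ket x\ket b\mapsto\ket x\ket{b\oplus f(x)}$. All other operations are free. Let $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$. An algorithm \emph{learns a class with error $\eps$} if, for each $f$ in the class, it outputs a function $g$ with $\dist(f,g)\le\eps$ with probability at least $2/3$. Replacing $g$ by the nearest member of the class at most doubles the error, so all our algorithms can be made proper.

We assume that $n\ge2$ and $0<\eps\le1/2$. From now on, $L$ is the larger of $\lceil\log(n|G|/\eps)\rceil$ and a sufficiently large absolute constant.

\paragraph{Amplitude amplification}
Our algorithms access the oracle only through the following procedure.

\begin{lem}[\cite{bhmt}]\label{lem:search}
Let $\ket\phi$ be a state whose projection onto a known \emph{marked} subspace has squared norm $\delta$. There is a procedure, called a \emph{search}, that uses $O(L/\sqrt\eps)$ preparations of $\ket\phi$ and reflections about $\ket\phi$, and either fails or returns the normalised projection. Its success probability is $O(L\delta/\eps)$, and is at least $1-2^{-2L}$ if $\delta\ge\eps$.
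\end{lem}

The procedure consists of $O(L)$ trials with $O(1/\sqrt\eps)$ Grover iterations each. The upper bound holds because $j$ iterations succeed with probability at most $(2j+1)^2\delta$.

\section{Hidden Characters}\label{sec:characters}
In this section, we show how to extract information about $w$ from superpositions over sets defined by the sketch.

\begin{lem}\label{lem:characters}
Let $U\subseteq[n]$ and $S\subseteq G$, and let $\ket A$ be the uniform superposition over a non-empty set $A=\{x\in\{0,1\}^U\mid wx\in S\}$. There is a random character $\chi\in\widehat G$ with the following properties.
\begin{itemize}\itemsep0pt
\item[(a)] $\E\chi(g_0)=0$ whenever $S\cap(S+g_0)=\emptyset$.
\item[(b)] Let $F$ contain each element of $U$ independently with probability $\rho$. The trace distance between the reduced state of $\ket A$ on $F$ and the mixture over $\chi$ of the states $\bigotimes_{i\in F}(\ket0+\chi(w_i)\ket1)/\sqrt2$ has expectation at most $\sqrt{\rho\ln(|G|/\mu(A))}$.
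\end{itemize}
\end{lem}

\begin{proof}
Let $x$ be uniform in $A$, and let $q$ be the distribution of $wx$. Choose $\chi$ with probability $\frac1{|G|}\bigl|\sum_g\sqrt{q(g)}\,\overline{\chi(g)}\bigr|^2$. By orthogonality of characters, these numbers sum to $1$, and
\[
\E\chi(g_0)=\sum_g\sqrt{q(g)\,q(g-g_0)}.
\]
As $q$ is supported on $S$, this proves (a).

Fix $F$, and let $p(v,g)=\Pr[x_F=v,\ wx=g]$. Given $x_F=v$ and $wx=g$, the string $x_{U\setminus F}$ is uniform among those with sketch $g-wv$. The uniform superpositions over these sets are orthogonal for different values of $g-wv$. Hence, $\ket A$ has the same reduced state on $F$ as the first of the states
\[
\ket\Phi=\sum_{v,g}\sqrt{p(v,g)}\;\ket v\ket{g-wv}
\qquad\text{and}\qquad
\ket{\Phi'}=\sum_{v,g}\sqrt{2^{-|F|}q(g)}\;\ket v\ket{g-wv}.
\]
Measure the second register of $\ket{\Phi'}$ in the basis $|G|^{-1/2}\sum_g\chi(g)\ket g$. The outcome $\chi$ has the distribution chosen above, and the first register becomes $2^{-|F|/2}\sum_v\chi(wv)\ket v$ up to a phase. So, the reduced state of $\ket{\Phi'}$ is the mixture in (b).

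The relative entropy of $p(v,g)$ with respect to $2^{-|F|}q(g)$ is $D_F=|F|\ln2-H(x_F\mid wx)$. Jensen's inequality gives $\ip{\Phi|\Phi'}\ge e^{-D_F/2}$, so the trace distance is at most $\sqrt{1-e^{-D_F}}\le\sqrt{D_F}$. By the chain rule,
\[
H(x_F\mid wx)\ge\sum_{i\in F}H(x_i\mid x_{U\cap[i-1]},\,wx),
\]
and the expectation of the right-hand side over $F$ is $\rho H(x\mid wx)$. Therefore,
\[
\E D_F\le\rho\bigl(|U|\ln2-H(x)+H(wx)\bigr)\le\rho\ln(|G|/\mu(A)).
\]
Concavity of the square root completes the proof.
\end{proof}

Next, we show that measurements of these product states can be decoded without knowing the characters. Fix
\[
\gamma=L^{-8},\qquad\rho=L^{-18},\qquad m=L^{56}.
\]
We collect the randomness affecting one variable in one experiment into a \emph{seed} $\sigma$. It has four independent components: a uniform \emph{colour} in $\{0,1\}$, a \emph{coin} in $\{0,1\}$ that equals $1$ with probability $\rho$, a uniform $\omega\in\{1,\mathrm i\}$, and a uniform $\xi\in[-1,1]$. For $b\in\{0,1\}$ and a complex number $\zeta$ of modulus $1$, let
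\[
\mathsf O(\sigma,b,\zeta)=
\begin{cases}
0,&\text{if the colour is $b$ or the coin is $0$;}\\
\omega,&\text{otherwise, if $\xi\le\re(\bar\omega\zeta)$;}\\
-\omega,&\text{in the remaining case.}
\end{cases}
\]
The last two cases have the probabilities of the outcomes of measuring $(\ket0+\zeta\ket1)/\sqrt2$ in the basis $(\ket0\pm\omega\ket1)/\sqrt2$. For fixed $b$ and $\zeta$,
\begin{equation}\label{eqn:mean}
\E_\sigma\mathsf O(\sigma,b,\zeta)=\rho\zeta/4 .
\end{equation}

Let $\sigma_{i,t}$, for $i\in[n]$ and $t\in[m]$, be independent seeds. We say that an array of complex numbers $o_{i,t}$ is \emph{consistent} with $\chi\in\widehat G^m$ if
\begin{itemize}\itemsep0pt
\item each $|o_{i,t}|$ is at most the coin of $\sigma_{i,t}$; and
\item there are $b\in\{0,1\}^m$ and $B\subseteq[m]$ with $|B|\le\gamma m/32$ such that $o_{i,t}=\mathsf O(\sigma_{i,t},b_t,\chi_t(w_i))$ for all $i$ and all $t\notin B$.
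\end{itemize}
In the following lemma, $\chi$, $b$ and $B$ may depend on the seeds arbitrarily.

\begin{lem}\label{lem:decode}
There is a decoder, not depending on $w$, that maps an array $(o_{i,t})$ to a vector $c\in G^n$, and for which the following holds with probability at least $1-2^{-L}$ over the seeds. Whenever the array is consistent with $\chi$, there is a set of at most $2L^{54}$ \emph{wrong} variables such that
\begin{equation}\label{eqn:decode}
\frac1m\sum_{t=1}^m|\chi_t(wz)-1|\le2\sqrt\gamma\,|z|
\end{equation}
for all $z\in\{0,\pm1\}^n$ that satisfy $cz=0$ and vanish on the wrong variables.
\end{lem}

\begin{proof}
For $\psi\in\widehat G^m$ and $g\in G$, define the score
\[
s_i(\psi,g)=\frac4{\rho m}\sum_{t=1}^m\re\bigl(\overline{\psi_t(g)}\,o_{i,t}\bigr).
\]
Say that $\psi$ \emph{fits} $i$ if $s_i(\psi,g)\ge1-\gamma$ for some $g$. The decoder takes a sequence $\psi$ that fits the largest number of variables. It lets $c_i$ be a corresponding $g$, or $0$ if $\psi$ does not fit $i$.

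For the analysis, fix a tuple $(\psi,\chi,b,B)$ with $|B|\le\gamma m/32$. There are at most $2^{(2L+2)m}$ of them. Define the \emph{ideal} score by replacing each $o_{i,t}$ with $\mathsf O(\sigma_{i,t},b_t,\chi_t(w_i))$. By~\eqref{eqn:mean}, its expectation is
\begin{equation}\label{eqn:ideal}
1-\frac1{2m}\sum_{t=1}^m|\psi_t(g)-\chi_t(w_i)|^2 .
\end{equation}
Call $i$ \emph{exceptional} for the tuple if its ideal score differs from~\eqref{eqn:ideal} by more than $\gamma/2$ for some $g$, or if the coin of $\sigma_{i,t}$ is $1$ for more than $\gamma\rho m/16$ indices $t\in B$. By Hoeffding's inequality, this has probability at most
\[
2|G|e^{-\gamma^2\rho^2m/128}+e^{-\gamma^2\rho^2m/512}\le\frac1n\,e^{-L^4/1024}.
\]
The event depends only on the seeds of the variable $i$, so these events are independent. Hence, at least $L^{54}$ variables are exceptional with probability at most $e^{-L^{58}/1024}$. By the union bound, with probability at least $1-2^{-L}$, every tuple has fewer than $L^{54}$ exceptional variables. Assume this is so.

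Let the array be consistent with $\chi$, as witnessed by $b$ and $B$. If $i$ is not exceptional for $(\psi,\chi,b,B)$, its actual and ideal scores differ by at most $\frac4{\rho m}\cdot2\cdot\frac{\gamma\rho m}{16}=\gamma/2$. So, $s_i(\psi,g)$ is within $\gamma$ of~\eqref{eqn:ideal} for all $g$.

Taking $\psi=\chi$ and $g=w_i$, we see that $\chi$ fits all but $L^{54}$ variables. Thus, so does the sequence $\psi$ chosen by the decoder. Call $i$ wrong if this $\psi$ does not fit it, or if it is exceptional for $(\psi,\chi,b,B)$. For any other $i$, the value of~\eqref{eqn:ideal} at $g=c_i$ is at least $1-2\gamma$. By the Cauchy--Schwarz inequality, the average of $|\psi_t(c_i)-\chi_t(w_i)|$ over $t$ is then at most $2\sqrt\gamma$. Finally, $cz=0$ implies
\[
|\chi_t(wz)-1|=|\chi_t(wz)-\psi_t(cz)|\le\sum_{i\colon z_i\ne0}|\chi_t(w_i)-\psi_t(c_i)|,
\]
and averaging over $t$ gives~\eqref{eqn:decode}.
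\end{proof}

\section{Compressing the Cube}\label{sec:compress}
A map $\kappa$ defined on the cube partitions it into \emph{classes} $\kappa^{-1}(a)$. The \emph{defect} of $\kappa$ is $\Pr[f(x)\ne f(x')]$, where $x$ is uniform and $x'$ is uniform in the class of $x$. This section is devoted to the following result, in which $\cH$ plays no role.

\begin{thm}\label{thm:compress}
There is a quantum algorithm that makes $O(L^{59}/\sqrt\eps)$ queries to $f(x)=h(wx)$, where both $h$ and $w$ are unknown, and, with probability at least $0.99$, outputs a map $\kappa$ with $2^{O(L^{59})}$ classes and defect at most $2\eps$.
\end{thm}

Let $K=L^2+1$. Let $C$ be an abelian group of order less than $2^K$, and let $c\in C^n$. A \emph{relation} of $c$ is a non-zero vector $z\in\{0,\pm1\}^n$ with $|z|\le K$ and $cz=0$. Our paths come from the next lemma, whose proof is postponed to the end of the section.

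\begin{lem}\label{lem:paths}
For every $N\subseteq[n]$, there is a map $\pi_N$ on $\{0,1\}^N$ with at most $(n+1)^{2K}$ classes such that any two points of a class are joined by a path in $\{0,1\}^N$ of at most $2n^4$ steps. Each step adds a relation of $c$ supported on $N$.
\end{lem}

\paragraph{The algorithm}
There are at most $L+1$ rounds. In round $r$, we know vectors $c^{(1)},\dots,c^{(r-1)}\in G^n$ from the previous rounds, and treat them as one vector $c$ over the group $C=G^{r-1}$. In the first round, this group is trivial. We also maintain a set $Z$ of \emph{frozen} variables, which is initially empty and is kept between rounds. A round consists of $m$ \emph{shots}. Shot $t$ proceeds as follows.

\begin{enumerate}
\item Colour the variables independently and uniformly, obtaining $[n]=R_0\cup R_1$. For $b\in\{0,1\}$, define a map on $\{0,1\}^{R_b}$ by $\kappa_b(y)=\bigl(\pi_{R_b\setminus Z}(y_{R_b\setminus Z}),\,y_{R_b\cap Z}\bigr)$.

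\item Perform the following search for $b=0$ and, if it fails, for $b=1$. Let $U=[n]\setminus R_b$. Let $P$ be the distribution of $(y,y')$, where $y\in\{0,1\}^{R_b}$ is uniform and $y'$ is uniform in its $\kappa_b$-class. For each such pair, fix a path $y=y^0,\dots,y^\ell=y'$ as in Lemma~\ref{lem:paths}, which keeps the frozen variables constant.

For $u\in\{0,1\}^U$, let $\beta=f(u,y)$. If $f(u,y')=\beta$, put $\tau(u,y,y')=\bot$. Otherwise, put $\tau(u,y,y')=(\beta,j)$, where $j$ is found by deterministic binary search and satisfies
\begin{equation}\label{eqn:cross}
f(u,y^j)=\beta\qquad\text{and}\qquad f(u,y^{j+1})\ne\beta .
\end{equation}
With the workspace uncomputed, $O(\log n)$ queries prepare the state
\begin{equation}\label{eqn:state}
\sum_{y,y',u}\sqrt{2^{-|U|}P(y,y')}\;\ket{y,y'}\ket u\ket{\tau(u,y,y')}.
\end{equation}
Apply Lemma~\ref{lem:search} to it, marking the terms with $\tau\ne\bot$.

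\item If both searches fail, output $\kappa(x)=(\kappa_0(x_{R_0}),\kappa_1(x_{R_1}))$ and stop.

\item Otherwise, let $b_t$ be the value of $b$ that succeeded. Measure $y$, $y'$ and $\tau=(\beta,j)$. Put $z_t=y^{j+1}-y^j$, and add the support of $z_t$ to $Z$.

\item For each $i\in[n]$, draw a coin and a number $\omega$ as in a seed. If $i\in U$ and the coin is $1$, measure the qubit $u_i$ in the basis $(\ket0\pm\omega\ket1)/\sqrt2$, and record $o_{i,t}=\pm\omega$ accordingly. Otherwise, record $o_{i,t}=0$.
\end{enumerate}
After the $m$ shots, $c^{(r)}$ is obtained by applying the decoder of Lemma~\ref{lem:decode} to $(o_{i,t})$. If all $L+1$ rounds are completed, the algorithm gives up.

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
There are $O(L^{57})$ shots. Each makes $O(L^2/\sqrt\eps)$ queries and freezes at most $K$ variables. This gives the query bound, and shows that $\kappa$ has at most $(n+1)^{4K}2^{|Z|}=2^{O(L^{59})}$ classes. Below, \emph{with high probability} means with probability $1-\poly(L)2^{-L}$.

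With high probability, no search fails on a state whose marked part has squared norm at least $\eps$. If the algorithm then stops in step~3, resampling either half of a uniform input within its class changes $f$ with probability less than $\eps$. Resampling preserves the uniform distribution, so doing it for one half after the other shows that the defect is at most $2\eps$. It remains to prove that, with high probability, the algorithm does not give up.

\emph{The state in one shot.} After step~4, the register $u$ is in the state $\ket A$, where $A=\{u\mid\tau(u,y,y')=(\beta,j)\}$. The answers to all queries depend on $u$ only through $wu$. Hence, $A=\{u\mid wu\in S\}$ for $S=\{wu\mid u\in A\}$. By~\eqref{eqn:cross}, every $g\in S$ satisfies $h(g+wy^j)=\beta$ and $h(g+wz_t+wy^j)\ne\beta$. Thus,
\begin{equation}\label{eqn:disjoint}
S\cap(S+wz_t)=\emptyset .
\end{equation}
The outcomes $(y,y',\beta,j)$ with $\mu(A)<2^{-5L}$ have total probability at most $4n^42^{-5L}$ in~\eqref{eqn:state}. By Lemma~\ref{lem:search}, a search followed by the measurement produces one of them with probability $O(Ln^42^{-5L}/\eps)=O(L2^{-L})$. So, with high probability, $\mu(A)\ge2^{-5L}$ in all shots.

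\emph{Hidden characters.} For the analysis, we add random variables to each shot. Conditioned on everything up to the end of step~4, draw $\chi_t$ as in Lemma~\ref{lem:characters}, and draw the components $\xi$ of the seeds. They are independent of each other and of the coins and the numbers $\omega$ in step~5. Together with the colours from step~1, this defines the seeds $\sigma_{i,t}$. The seeds are mutually independent, because each component is independent of everything drawn before it. (If the algorithm stops, we draw the remaining components anyway.)

Suppose $\mu(A)\ge2^{-5L}$. By Lemma~\ref{lem:characters}(b), we can couple the outcomes of step~5 with these variables so that, except with conditional probability $\sqrt{6\rho L}\le\gamma/64$,
\[
o_{i,t}=\mathsf O(\sigma_{i,t},b_t,\chi_t(w_i))\qquad\text{for all $i\in[n]$.}
\]
By Azuma's inequality, with high probability, this fails in at most $\gamma m/32$ shots of each round. Then the array of each completed round is consistent with its characters. So, with high probability, the conclusion of Lemma~\ref{lem:decode} holds for all completed rounds.

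By~\eqref{eqn:disjoint} and Lemma~\ref{lem:characters}(a), the conditional expectation of $|\chi_t(wz_t)-1|^2$ is $2$. This quantity never exceeds $4$, so
\begin{equation}\label{eqn:far}
|\chi_t(wz_t)-1|\ge1
\end{equation}
with conditional probability at least $1/3$. By Azuma's inequality again, with high probability, \eqref{eqn:far} holds in at least $m/4$ shots of each completed round.

\emph{The number of rounds.} Assume that all the above events hold, and that all $L+1$ rounds are completed. For $r=L+1,L,\dots,1$, in this order, we choose a shot of round $r$, with character $\chi^{(r)}$ and relation $z^{(r)}$, such that
\begin{itemize}\itemsep0pt
\item[(i)] $|\chi^{(r)}(wz^{(r)})-1|\ge1$;
\item[(ii)] $z^{(r)}$ vanishes on the wrong variables of all earlier rounds;
\item[(iii)] $\sum_{r'>r}|\chi^{(r)}(wz^{(r')})-1|<1$.
\end{itemize}
At least $m/4$ shots satisfy (i). Because of freezing, the relations found in different shots have disjoint supports, so at most $2L^{55}=2m/L$ shots violate (ii). For $r'>r$, the relation $z^{(r')}$ satisfies $c^{(r)}z^{(r')}=0$ and vanishes on the wrong variables of round $r$. By~\eqref{eqn:decode}, the average of the sum in (iii) over the shots of round $r$ is at most $2\sqrt\gamma KL\le4/L$. So, at most $4m/L$ shots violate (iii). As $6/L<1/4$, the choice is possible.

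We claim that the elements $g_r=wz^{(r)}$ have distinct subset sums. Otherwise, $\sum_r e_rg_r=0$ for a non-zero $e\in\{0,\pm1\}^{L+1}$. Let $r$ be the first index with $e_r\ne0$. Applying $\chi^{(r)}$ gives
\[
|\chi^{(r)}(g_r)-1|\le\sum_{r'>r}|\chi^{(r)}(g_{r'})-1|,
\]
contrary to (i) and (iii). Hence, $2^{L+1}\le|G|\le2^L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Any $K$ variables support a relation, because two of the $2^K$ subset sums of the corresponding entries of $c$ coincide. Therefore, any set $J$ of $2K$ variables supports $K$ linearly independent relations: find a relation, discard one variable of its support, and repeat.

Choose a cost vector $a$ uniformly from $[n^3]^N$. It is orthogonal to $K$ given linearly independent vectors with probability at most $n^{-3K}$, and there are at most $n^{2K}$ sets $J$. So, we can fix $a$ such that every $2K$-subset $J\subseteq N$ supports a relation $z_J$ with $\ip{a,z_J}\ne0$. Changing the sign if necessary, we have $\ip{a,z_J}<0$.

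Starting from $x\in\{0,1\}^N$, and following any fixed rule, keep adding relations of negative cost that leave the point in $\{0,1\}^N$. Let $\pi_N(x)$ be the point at which this is no longer possible. The cost $\ip{a,x}$ is an integer between $0$ and $n^4$, so the descent takes at most $n^4$ steps. Two points of one class are joined by concatenating one descent with the reverse of the other.

No terminal point equals $0$ wherever $z_J$ is $1$ and equals $1$ wherever $z_J$ is $-1$, since $z_J$ could be added to it. Thus, the terminal points shatter no set of size $2K$, and the Sauer--Shelah lemma bounds their number.
\end{proof}

\section{From Compression to Learning}\label{sec:learning}
In this section, we prove Theorem~\ref{thm:main}. There are too many classes to query a point in each. Instead, we choose representatives whose sketches are all determined by a few elements of $G$.

A \emph{random $d$-subcube} is given by a uniform $x^0\in\{0,1\}^n$ and a uniform map $\lambda\colon[n]\to[d]$. Its points are $x(y)$, for $y\in\{0,1\}^d$, where $x(y)_i=x^0_i\oplus y_{\lambda(i)}$. We have
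\begin{equation}\label{eqn:subcube}
wx(y)=wx^0+\sum_{j=1}^dy_j\sum_{i\in\lambda^{-1}(j)}(1-2x^0_i)\,w_i ,
\end{equation}
so $d+1$ elements of $G$ determine the sketch on the whole subcube.

\begin{lem}\label{lem:representative}
Let $M\ge1$, and let $d$ be a sufficiently large constant times $M^2$. Given a set $A\subseteq\{0,1\}^n$ with $\mu(A)\ge e^{-M}$, and $L$ independent random $d$-subcubes, one can select, except with probability $2^{-L}$, a point of $A$ in one of the subcubes. Each point of $A$ is selected with probability at most $4/|A|$.
\end{lem}

\begin{proof}
For one subcube, let $X=\Pr_y[x(y)\in A]/\mu(A)$. Then $\E X=1$. For fixed $y$ and $y'$ at relative distance $(1-\vartheta)/2$, the pair $(x(y),x(y'))$ is distributed as in~\eqref{eqn:hyper}. Hence, $\E X^2\le\E e^{2M|\vartheta|}$, where $\vartheta$ is the average of $d$ uniform signs. By Hoeffding's inequality and the choice of $d$, this is at most $9/8$. Chebyshev's inequality gives $\Pr[X<1/2]\le1/2$.

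Take the first subcube with $X\ge1/2$, and select $x(y)$ for a uniform $y$ subject to $x(y)\in A$. The $j$th subcube is examined with probability at most $2^{1-j}$. If it is examined, it supplies a given point of $A$ with probability at most $2^{-n}/(\mu(A)/2)=2/|A|$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm of Theorem~\ref{thm:compress}. For a suitable $M=O(L^{59})$, the classes of density less than $e^{-M}$ have total density at most $\eps$. Draw $L$ random subcubes, and use them to select a representative of each of the other classes by Lemma~\ref{lem:representative}. This takes no queries.

Let $f^*(x)$ be the value of $f$ at the representative of the class of $x$, or $0$ if there is none. Since the defect is at most $2\eps$,
\[
\E\dist(f,f^*)\le\eps+2^{-L}+4\cdot2\eps\le10\eps .
\]
So, $\dist(f,f^*)\le100\eps$ with probability at least $0.9$. A query to $f^*$ costs $O(1)$ queries to $f$. By~\eqref{eqn:subcube}, $f^*$ is determined by $h$ and $L(d+1)$ elements of $G$. Thus, it belongs to a known list $\cF$ with $\log|\cF|\le\log|\cH|+O(L^{120})$.

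Now apply the halving algorithm~\cite{angluin}. Let $g$ be the pointwise majority of the current list. Using Lemma~\ref{lem:search}, search the uniform superposition for a point with $g(x)\ne f^*(x)$. If one is found, discard the functions that disagree with $f^*$ on it, which make up at least half of the list. If the search fails, output $g$.

There are at most $\log|\cF|+1$ searches, each with $O(L/\sqrt\eps)$ queries. As $\log|\cH|\le|G|\le2^L$, with probability at least $0.99$, no search fails while $\dist(g,f^*)\ge\eps$. Altogether, $\dist(f,g)\le101\eps$ with probability at least $0.88$. It remains to rescale $\eps$.
\end{proof}

\section{Threshold Circuits}\label{sec:circuits}
In this section, we prove Theorem~\ref{thm:circuits}. Each gate of a circuit may read any set of variables and earlier gates. A \emph{threshold gate} tests whether a real linear combination of its inputs is at least a given number. A \emph{modular gate} tests whether the number of ones among its inputs is divisible by a given integer.

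Halfspaces are known to have approximators with small integer weights under the uniform distribution~\cite{ddfs}. This is not enough for us, because our paths visit very atypical points. However, half of the variables remain uniform, which suggests the following definition. We say that $f$ and $f'$ are \emph{strongly $\delta$-close} if
\[
\E_R\ \max_{y\in\{0,1\}^R}\ \Pr_u\bigl[f(u,y)\ne f'(u,y)\bigr]\le\delta ,
\]
where $R$ is a uniform subset of $[n]$, and $u$ is uniform in $\{0,1\}^{[n]\setminus R}$. This implies $\dist(f,f')\le\delta$.

\begin{lem}\label{lem:robust}
Let $T$ be the query bound of the algorithm of Theorem~\ref{thm:main}, and let it abort rather than exceed $T$ queries. If $f$ is strongly $\delta$-close to $f'\in\cC(G,\cH)$, the outputs of the algorithm on $f$ and $f'$ are at total variation distance $O(Tn^2\sqrt\delta)$.
\end{lem}

\begin{proof}
Couple the two runs, one search at a time. A search depends on the oracle only through the state $\ket\phi$ of Lemma~\ref{lem:search}. If the two versions of this state are at Euclidean distance $\eta$, each preparation or reflection contributes $O(\eta)$ to the distance between the results. So, it suffices to show that $\E\eta^2=O(n^4\delta)$ for each search.

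For the state~\eqref{eqn:state}, $\eta^2$ is at most twice the probability that $f$ and $f'$ differ at one of the at most $2n^4+1$ points $(u,y^j)$. The path does not depend on $u$, and each of $R_0$, $R_1$ is a fresh uniform subset. Hence, $\E\eta^2\le2(2n^4+1)\delta$.

In the halving algorithm, $\eta^2$ is at most twice the probability that $f$ and $f'$ differ at the representative of a uniform point. By Lemma~\ref{lem:representative}, $\E\eta^2\le8\delta$.
\end{proof}

The next lemma says that real weights either have a short exact sketch, or are so spread out that an approximate sketch suffices.

\begin{lem}\label{lem:real}
For every $a\in\bR^n$ and every positive integer $k$, there are a matrix $V\in\{0,\pm1\}^{k\times n}$ and a vector $a'\in\bR^k$ such that, for all $\theta\in\bR$, the indicators of $\ip{a,x}\ge\theta$ and $\ip{a',Vx}\ge\theta$ are strongly $(2n+1)(3/4)^k$-close.
\end{lem}

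\begin{proof}
The \emph{gap} of $J\subseteq[n]$ is the least distance between the sums of the $a_i$ over two different subsets of $J$. The gap of the empty set is infinite. Let $\Delta$ be the largest gap of a $k$-subset, attained at $J$. If $n<k$, put $\Delta=0$.

Let $I$ be an inclusion-maximal set with gap greater than $\Delta$. Then $|I|<k$. For $i\notin I$, two subset sums of $I\cup\{i\}$ are within $\Delta$ of each other, and exactly one of them uses $i$. Thus, every $a_i$ is within $\Delta$ of a combination of the entries of $a_I$ with coefficients in $\{0,\pm1\}$. Let these coefficients form the $i$th column of $V$, and let $a'=a_I$, padding both with zeroes. Then $|\ip{a,x}-\ip{a',Vx}|\le n\Delta$ on the cube.

If $\Delta=0$, the two indicators coincide. Otherwise, they can only differ if $|\ip{a,x}-\theta|\le n\Delta$. Fix $R$ and all variables outside $J\setminus R$. The $2^{|J\setminus R|}$ possible values of $\ip{a,x}$ are at least $\Delta$ apart, so at most $2n+1$ of them lie in this interval. Finally, $\E_R2^{-|J\setminus R|}=(3/4)^k$.
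\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Let $f$ be computed by the circuit. A threshold gate tests $\ip{a,x}\ge\theta$, where $\theta$ depends on the earlier gates and takes at most $2^s$ values. Replace $\ip{a,x}$ by $\ip{a',Vx}$ from Lemma~\ref{lem:real}. A modular gate already depends on the variables through a single linear form with coefficients in $\{0,1\}$. Let $f'$ be the function computed by the new circuit. If $f(x)\ne f'(x)$, then the two indicators of Lemma~\ref{lem:real} differ at $x$ for some gate and one of its values of $\theta$. So, $f$ and $f'$ are strongly $\delta$-close for
\[
\delta=s2^s(2n+1)(3/4)^k .
\]

The new circuit reads $x$ through at most $sk$ integers in $[-n,n]$. Hence, $f'\in\cC(G,\cH)$, where $G=\bZ_{2n+1}^{sk}$, and $\cH$ consists of the functions of these integers computed by circuits of this form. A threshold gate is a halfspace on at most $(2n+1)^k2^s$ points of $\bR^{k+s}$. Such halfspaces have VC dimension at most $k+s+1$, so there are $2^{O((k+s)^2\log n)}$ of them. The same bound holds for modular gates. Therefore, $\log|\cH|=\poly(s,k,\log n)$, and $T=\poly(s,k,\log(n/\eps))/\sqrt\eps$.

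Let $k$ be a sufficiently large constant times $s+\log(n/\eps)$. Then $\delta\le\eps$, and the distance in Lemma~\ref{lem:robust} is at most $0.01$. So, when run on $f$, the algorithm outputs a function within $\eps$ of $f'$, and within $2\eps$ of $f$, with probability at least $0.87$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Further Observations}\label{sec:further}
First, we return to exact learning of symmetric juntas. Let $h\colon\{0,1\}^k\to\{0,1\}$ be a symmetric function of variance $v>0$, and let $f_A(x)=h(x_A)$ for a $k$-subset $A$. The Fourier coefficients of $f_B$ vanish on sets not contained in $B$. So, by Parseval's identity and the symmetry of $h$,
\begin{equation}\label{eqn:junta}
\dist(f_A,f_B)\ge\sum_{J\not\subseteq B}\widehat{f_A}(J)^2\ge v\,\frac{|A\setminus B|}k .
\end{equation}

\begin{prp}
The set $A$ can be identified with $\polylog(n/v)/\sqrt v$ quantum queries.
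\end{prp}

\begin{proof}
Adding dummy variables, assume $n\ge2k$. Permute the variables at random, apply Theorem~\ref{thm:main} with $\eps=v/20$, and let $f_B$ be nearest to the output. By~\eqref{eqn:junta}, $|A\setminus B|\le k/10$ with probability at least $2/3$. By symmetry, each element of $A$ lies in $B$ with probability at least $0.6$, and each other element with probability at most $0.4k/(n-k)\le0.4$. Take the majority over $O(\log n)$ repetitions.
\end{proof}

For exact-half, $v=\Theta(1/\sqrt k)$, and for majority, $v=\Theta(1)$. Thus, one algorithm matches the optimal bounds of~\cite{belovs} and~\cite{knw} up to factors polylogarithmic in $n$. Next, we record the lower bounds mentioned in the introduction.

\begin{prp}
\begin{itemize}\itemsep0pt
\item[(a)] For $2^{-n}\le\eps\le1/8$, learning halfspaces takes $\Omega(1/\sqrt\eps)$ quantum queries.
\item[(b)] For $\eps=1/100$, learning halfspaces takes $\Omega(n)$ randomised queries.
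\item[(c)] Let $G=\bZ_2^d$ for an even $d\le n/2$, and let $h(g)=g_1g_2\oplus\dots\oplus g_{d-1}g_d$. For $\eps<1/8$, learning $\cC(G,\{h\})$ takes $\Omega(d)$ quantum queries.
\end{itemize}
\end{prp}

\begin{proof}
(a) Let $j$ be the largest integer with $2^j<1/\eps$. The conjunctions fixing the first $j$ variables are halfspaces at pairwise distance more than $2\eps$. Identifying one of them is unstructured search among $2^j$ items~\cite{bbbv}.

(b) Take an odd $k$ nearest to $n/2$. A greedy choice gives $2^{\Omega(n)}$ $k$-subsets with $|A\setminus B|\ge k/10$ for each pair. By~\eqref{eqn:junta}, their majority functions are at pairwise distance at least $1/40$, so the learner has to obtain $\Omega(n)$ bits.

(c) If the matrix $w$ has rank $d$, its kernel is the set of shifts that preserve $f$. So, the class contains at least $2^{d(n-d)}$ functions. They are quadratic polynomials over $\bZ_2$, hence at pairwise distance at least $1/4$. Exact learning of a class $\cC$ takes $\Omega(\log|\cC|/n)$ quantum queries~\cite{sg}.
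\end{proof}

\section{Discussion}
We have shown that a short linear sketch is enough for a function to be learnt on the Boolean cube with a number of quantum queries polylogarithmic in $n$. Neither the algebraic structure of parity nor the symmetry of majority is needed.

The main open problem is time complexity. Our decoder tries all sequences of characters, and our halving algorithm uses a superpolynomial list. For threshold circuits of polynomial size, polynomial time is impossible if the ring learning with errors problem is hard for quantum computers~\cite{ags}. Can the same query bounds be attained in polynomial time for one halfspace, or for a constant number of them?

Another problem is the true power of the logarithm. Do $O(\log n)$ queries suffice for every halfspace and constant error, as they do for majority? Finally, our proof uses commutativity both for the characters and for the relations. It would be interesting to know what happens for functions of a product $w_1^{x_1}\cdots w_n^{x_n}$ in a small non-abelian group.

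\begin{thebibliography}{99}\itemsep0pt

\bibitem{am} A.~Ambainis and A.~Montanaro. Quantum algorithms for search with wildcards and combinatorial group testing. \emph{Quantum Information \& Computation}, 14(5\&6):439--453, 2014.

\bibitem{abpss} P.~Amireddy, A.~R. Behera, M.~Paraashar, S.~Srinivasan, and M.~Sudan. Local correction of linear functions over the Boolean cube. In \emph{Proc. of 56th ACM STOC}, 2024.

\bibitem{angluin} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4):319--342, 1988.

\bibitem{aggw} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de Wolf. Convex optimization using quantum oracles. \emph{Quantum}, 4:220, 2020.

\bibitem{aclpw} S.~Arunachalam, S.~Chakraborty, T.~Lee, M.~Paraashar, and R.~de Wolf. Two new results about quantum exact learning. \emph{Quantum}, 5:587, 2021.

\bibitem{ags} S.~Arunachalam, A.~B. Grilo, and A.~Sundaram. Quantum hardness of learning shallow classical circuits. \emph{SIAM Journal on Computing}, 50(3), 2021.

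\bibitem{as} A.~At{\i}c{\i} and R.~A. Servedio. Quantum algorithms for learning and testing juntas. \emph{Quantum Information Processing}, 6(5):323--348, 2007.

\bibitem{bcd} D.~Bacon, A.~M. Childs, and W.~van Dam. Optimal measurements for the dihedral hidden subgroup problem. \emph{Chicago Journal of Theoretical Computer Science}, 2006.

\bibitem{belovs} A.~Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. \emph{Computational Complexity}, 24(2):255--293, 2015. arXiv:1311.6777.

\bibitem{bbbv} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{bv} E.~Bernstein and U.~Vazirani. Quantum complexity theory. \emph{SIAM Journal on Computing}, 26(5):1411--1473, 1997.

\bibitem{blais} E.~Blais. Testing juntas nearly optimally. In \emph{Proc. of 41st ACM STOC}, pages 151--158, 2009.

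\bibitem{bl} D.~Boneh and R.~J. Lipton. Quantum cryptanalysis of hidden linear functions. In \emph{Proc. of CRYPTO}, 1995.

\bibitem{bh} F.~G. S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{Proc. of 45th ACM STOC}, 2013.

\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{AMS Contemporary Mathematics}, 305:53--74, 2002.

\bibitem{cclw} S.~Chakrabarti, A.~M. Childs, T.~Li, and X.~Wu. Quantum algorithms and lower bounds for convex optimization. \emph{Quantum}, 4:221, 2020.

\bibitem{ddfs} A.~De, I.~Diakonikolas, V.~Feldman, and R.~A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. \emph{Journal of the ACM}, 61(2), 2014. arXiv:1206.0985.

\bibitem{eh} M.~Ettinger and P.~H{\o}yer. On quantum algorithms for noncommutative hidden subgroups. \emph{Advances in Applied Mathematics}, 25(3):239--251, 2000.

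\bibitem{jordan} S.~P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Physical Review Letters}, 95:050501, 2005.

\bibitem{knw} A.~Krivcenko, T.~Nguyen, and R.~de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.

\bibitem{ms} A.~Montanaro and C.~Shao. Quantum algorithms for learning a hidden graph and beyond. arXiv:2011.08611, 2020.

\bibitem{mvv} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{regev} O.~Regev. Quantum computation and lattice problems. \emph{SIAM Journal on Computing}, 33(3):738--760, 2004.

\bibitem{ssg} W.~Salmon, S.~Strelchuk, and T.~Gur. Provable advantage in quantum PAC learning. In \emph{Proc. of 37th COLT}, 2024.

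\bibitem{sauer} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem{sg} R.~A. Servedio and S.~J. Gortler. Equivalences and separations between quantum and classical learnability. \emph{SIAM Journal on Computing}, 33(5):1067--1092, 2004.

\bibitem{tv} T.~Tao and V.~H. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
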